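# Which Pickands Dependence Functions Can Be Estimated with Linearly Constrained Bernstein Polynomials?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcon, Padoan, Naveau, Muliere and Segers estimate the Pickands dependence function of a $d$-variate extreme-value copula by projection onto Bernstein polynomials whose convexity is enforced by weak diagonal dominance. They assume a matching condition on the true function and leave open what happens without it. We show that, for $d\ge4$ and degrees tending to infinity, their estimator is $L^2$-consistent if and only if the last variable is independent of the others and the others follow a Tawn–Molchanov model. In these dimensions their condition holds only at independence, where the stated limit law needs correction.

For $d\ge3$, we then consider any fixed system of $N$ linear inequalities that makes each Bernstein coefficient of the Hessian positive semidefinite. No such system allows consistent estimation of a Hüsler–Reiss model, complete dependence aside. The symmetric logistic model is reached by some system if and only if its parameter is at least $1/2$. For fixed $d$, the smallest worst-case uniform approximation error has order $N^{-1/(d-2)}$. In contrast, $d(d-1)/2$ inequalities that vary with the degree and the position of the coefficient give consistency for every model.

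## 1 Introduction and background

The dependence among componentwise maxima, such as rainfall maxima at several stations, is summarized by a convex function on the unit simplex. Raw estimates of this function are usually not convex. Projecting them onto polynomials subject to linear inequalities is an attractive remedy, because it requires only quadratic programming. This paper determines what is lost in that step.

Let $d\ge3$ and $m=d-1$, and put
$$
\mathcal S=\{w\in[0,1]^m:\ w_1+\dots+w_m\le1\},\qquad w_d=1-w_1-\dots-w_m .
$$
An extreme-value copula has the form $\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$, where
$$
\ell(x)=\mathbb E\max_{i\le d}x_iW_i \tag{1.1}
$$
for a nonnegative random vector $W$ with $\mathbb EW_i=1$, called a generator; see Segers (2012). Its Pickands dependence function is $A(w)=\ell(w_1,\dots,w_d)$. The class $\mathcal P$ of these functions is contained in the class $\mathcal A$ of functions on $\mathcal S$ that satisfy

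- (C1) $A$ is convex;
- (C2) $\max(w_1,\dots,w_d)\le A(w)\le1$.

Projection estimators of $A$ were studied by Fils-Villetard et al. (2008) and by Gudendorf and Segers (2012), who use discrete spectral measures. Marcon et al. (2017) use Bernstein polynomials, with convexity imposed through the weak diagonal dominance criterion of Lai (1993), and apply the method in dimension seven. They note that this criterion is stronger than convexity. Their limit theorem assumes that the second differences of $A$ are themselves diagonally dominant, and they pose the behaviour of the estimator without this assumption as an open problem.

Related work treats bivariate polynomial Pickands functions (Guillotte and Perron, 2016), where the Hessian is a scalar, or polynomial angular densities (Hanson et al., 2017). Neither setting involves diagonal dominance. Linear convexity conditions for Bernstein polynomials go back to Chang and Davis (1984); see also Carnicer et al. (1997).

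The closest precedent for our negative results is in numerical analysis. Choné and Le Meur (2001) showed that convex piecewise linear finite elements can fail to approximate some convex functions, because signs of mixed derivatives persist in the limit. We use the same closure principle. Oberman (2013) constructed polyhedral approximations of the convexity constraint, and Mirebeau (2016) developed locally adapted linear constraints on planar grids. These works concern general convex functions and do not identify which members of the much smaller class $\mathcal P$ can be approximated.

Our first contribution is to answer the open problem. For $d\ge4$, Theorem 3.1 shows that the estimator is consistent only on an explicit finite-dimensional family of max-linear models. No smoothness is assumed. Our second contribution is to determine how much can be gained by replacing diagonal dominance with other linear inequalities.

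Throughout, the vertices of $\mathcal S$ are $v_i=e_i$ for $i\le m$ and $v_d=0$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mathcal S$, and $\Pi(\cdot\mid\mathcal F)$ is the $L^2$ projection onto a closed convex set $\mathcal F$. The tangent cone $T_{\mathcal F}(A)$ is the $L^2$ closure of $\{\lambda(f-A):\lambda\ge0,\ f\in\mathcal F\}$. The arrow $\leadsto$ denotes convergence in distribution in $L^2$. Matrices carry the Frobenius inner product and norm. Positive constants $c,C$ depend only on $d$ and may change from line to line. Results of Marcon et al. (2017) are numbered as in the arXiv version.

Section 2 describes the estimator and its limit. Section 3 treats weak diagonal dominance, and Section 4 treats other linear restrictions. The proofs are in the appendix.

## 2 Projection estimator

For $k\ge2$, let $\Gamma_k=\{\alpha\in\mathbb N_0^m:\sum_i\alpha_i\le k\}$ and $\alpha_d=k-\sum_{i\le m}\alpha_i$. Write a polynomial of degree at most $k$ as
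$$
B(w)=\sum_{\alpha\in\Gamma_k}\beta_\alpha b_\alpha(w;k),\qquad 
b_\alpha(w;k)=k!\prod_{i=1}^d\frac{w_i^{\alpha_i}}{\alpha_i!}.
$$
With $\Delta_i\beta_\alpha=\beta_{\alpha+e_i}-\beta_\alpha$, its Hessian is
$$
\nabla^2B(w)=k(k-1)\sum_{\alpha\in\Gamma_{k-2}}\Sigma_\alpha\, b_\alpha(w;k-2),
\qquad \Sigma_\alpha=(\Delta_i\Delta_j\beta_\alpha)_{i,j\le m}. \tag{2.1}
$$
As in Marcon et al. (2017), we always impose
$$
0\le\beta_\alpha\le1,\qquad \beta_{kv_j}=1,\qquad \beta_{(k-1)v_j+v_i}\ge1-1/k\quad(i\ne j). \tag{2.2}
$$
The last two restrictions say that $B(v_j)=1$ and $\partial_{v_i-v_j}B(v_j)\ge-1$. For convex $B$ they imply (C2), by comparison with the tangent planes at the vertices.

**Definition 2.1.** A *linear criterion* with $N$ inequalities is a cone of symmetric $m\times m$ matrices
$$
K=\{H:\langle M_r,H\rangle\ge0,\ r=1,\dots,N\}
$$
that has nonempty interior and contains only positive semidefinite matrices. The sieve $\mathcal A_k(K)$ consists of the polynomials satisfying (2.2) and $\Sigma_\alpha\in K$ for all $\alpha\in\Gamma_{k-2}$. Let $\mathcal A_\infty(K)$ be the $L^2$ closure of $\bigcup_k\mathcal A_k(K)$. A function $A\in\mathcal P$ is *attainable with $K$* if $A\in\mathcal A_\infty(K)$.

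The sieve of Marcon et al. (2017) corresponds to
$$
K_{\rm dd}=\Big\{H:\ H_{ii}\ge\sum_{j\ne i}|H_{ij}|,\ i=1,\dots,m\Big\},
$$
which is given by $(d-1)2^{d-2}$ inequalities.

If $A$ is not attainable, every estimator with values in the sieves stays at a fixed positive $L^2$ distance from $A$. This holds for every pilot estimator, fitting grid and choice of degree.

Let $\mathcal C(K)$ be the set of $f\in L^2(\mathcal S)$ such that $\int f\,\nabla^2\phi\in K$ for all nonnegative $\phi\in C_c^\infty(\operatorname{int}\mathcal S)$. This is a closed convex cone containing the affine functions. For $f$ of class $C^2$ in the interior, membership means that $\nabla^2f(w)\in K$ at every interior point.

**Proposition 2.2.** *A function $A\in\mathcal P$ is attainable with $K$ if and only if $A\in\mathcal C(K)$.*

Given a pilot estimator $\widehat A_n$, put $\widetilde A_{n,k}=\Pi(\widehat A_n\mid\mathcal A_k(K))$. The next statement is a variant of the projection argument of Fils-Villetard et al. (2008).

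**Proposition 2.3.** *Let $A\in\mathcal P$ and $k_n\to\infty$.*

*(a) If $\|\widehat A_n-A\|_2\to0$ almost surely, then $\widetilde A_{n,k_n}\to\Pi(A\mid\mathcal A_\infty(K))$ in $L^2$ almost surely. Thus the estimator is consistent if and only if $A$ is attainable.*

*(b) If $\sqrt n(\widehat A_n-A)\leadsto Z$ and $\inf_{B\in\mathcal A_{k_n}(K)}\|A-B\|_2=o(n^{-1/2})$, then*
$$
\sqrt n(\widetilde A_{n,k_n}-A)\leadsto\Pi\big(Z\mid T_{\mathcal A_\infty(K)}(A)\big).
$$

For independent, identically distributed observations with continuous margins, the madogram estimator satisfies the assumption in (a) for every $A\in\mathcal P$ (Marcon et al., 2017, Theorem 2.4).

## 3 Estimation under weak diagonal dominance

### 3.1 Attainable models

The following is our main result.

**Theorem 3.1.** *Let $d\ge4$. A function $A\in\mathcal P$ is attainable with $K_{\rm dd}$ if and only if*
$$
A(w)=w_d+\sum_{\emptyset\ne I\subseteq\{1,\dots,d-1\}}\lambda_I\max_{i\in I}w_i, \tag{3.1}
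$$
*where $\lambda_I\ge0$ and $\sum_{I\ni i}\lambda_I=1$ for every $i\le d-1$.*

The sum in (3.1) is the max-linear model of Schlather and Tawn (2002), called the Tawn–Molchanov model by Strokorb and Schlather (2015). The term $w_d$ makes the last variable independent of the others.

For $d\ge4$, the estimator is therefore inconsistent whenever the last variable depends on any other. It is also inconsistent at every exchangeable model, and at every model with $A$ differentiable in the interior, except independence. The restriction $d\ge4$ is needed; see Proposition 4.2.

Condition (3.8) of Marcon et al. (2017) requires that
$$
\text{for all }k\ge2,\text{ the coefficients }\beta_\alpha=A(\alpha/k)\text{ satisfy }\Sigma_\alpha\in K_{\rm dd}\text{ for all }\alpha. \tag{3.2}
$$
Under (3.2) and $k_n/n\to\infty$, their Proposition 3.4 gives the limit $\Pi(Z\mid T_{\mathcal A}(A))$. Its proof takes $Z$ to be the limit process of the madogram estimator.

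**Proposition 3.2.** *(a) If $d\ge4$, the only $A\in\mathcal P$ satisfying (3.2) is $A\equiv1$.*

*(b) Let $d\ge3$, $A\equiv1$ and $K=K_{\rm dd}$, and let the pilot be the madogram estimator, with limit process $Z$. There is no sequence $k_n$ for which $\sqrt n(\widetilde A_{n,k_n}-A)\leadsto\Pi(Z\mid T_{\mathcal A}(A))$.*

The earlier proof uses that the Hausdorff distance between $\mathcal A_k(K_{\rm dd})$ and $\mathcal A$ tends to zero, which is false for $d\ge3$. At independence, Proposition 2.3(b) supplies the correct limit for every $k_n\to\infty$. None of this affects the bivariate case.

### 3.2 Size of the bias

For a function $f$ on $\mathcal S$, put $\chi_{ij}(f)=2-2f((v_i+v_j)/2)$. When $f\in\mathcal P$, this is the tail dependence coefficient of variables $i$ and $j$.

**Proposition 3.3.** *Let $A\in\mathcal P$, and let $B\in\mathcal A_k(K_{\rm dd})$ for any $k$.*

*(a) For $d\ge3$ and distinct $i,j\le d-1$, we have $\chi_{jd}(B)\le\chi_{ij}(B)+\chi_{id}(B)$. Hence*
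$$
\|A-B\|_\infty\ge\tfrac16\{\chi_{jd}(A)-\chi_{ij}(A)-\chi_{id}(A)\}.
$$
*The right-hand side equals $1/6$ for $A(w)=1-\min(w_j,w_d)$.*

*(b) If $d\ge5$ and $A$ is invariant under the exchange of $w_1$ and $w_d$, then*
$$
\|A-B\|_\infty\ge\frac14\Big\{A\Big(\frac{e_1}{2d-6}\Big)-A\Big(\frac{e_1}2\Big)\Big\}.
$$

By (a), a fit cannot report dependence between stations $j$ and $d$ without also linking every other station to one of them, however remote it is.

To illustrate (b), consider the symmetric logistic model
$$
A(w)=(w_1^p+\dots+w_d^p)^{1/p},\qquad 1\le p<\infty, \tag{3.3}
$$
whose usual dependence parameter is $1/p$. For $d=7$ and $p=3/2$, the extremal coefficient is $7^{2/3}\approx3.66$. This lies in the range $3.5$–$4.6$ reported for French rainfall by Marcon et al. (2017). For this model, at every sample size and degree, the uniform error is at least
$$
\tfrac14\big\{(1+7^{3/2})^{2/3}/8-2^{-1/3}\big\}>0.028 .
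$$

## 4 Estimation under other linear restrictions

### 4.1 Standard models

A larger polyhedral cone may attain more models, but some common ones are excluded by all such cones. Below, $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 4.1.** *Let $d\ge3$ and let $A\in\mathcal P$ have generator $W$. Suppose that, for some distinct $i,j,l$, the law of $W_j/(W_i+W_j)$ has infinite support and*
$$
\mathbb E\big[W_l^2/\max(W_i,W_j)\big]<\infty .
$$
*Then $A$ is not attainable with any linear criterion.*

A Hüsler–Reiss model has a generator $W_i=\exp(G_i-\operatorname{Var}G_i/2)$ with $G$ a centred Gaussian vector. The moment condition holds, and some difference $G_i-G_j$ is nondegenerate unless dependence is complete. So Theorem 4.1 covers all these models except complete dependence. For the logistic family there is an exact threshold.

**Proposition 4.2.** *For every $d\ge3$, the model (3.3) is attainable with some linear criterion if and only if $p\le2$. If $d=3$ and $p\le2$, it is attainable with $K_{\rm dd}$.*

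Of the five trivariate logistic models simulated by Marcon et al. (2017), only the one with parameter $0.3$ is therefore unattainable. In dimension four, all but independence would be.

### 4.2 Number of inequalities

The worst-case error that remains when the degree is unrestricted is
$$
\mathcal E(K)=\sup_{A\in\mathcal P}\ \inf_{k\ge2}\ \inf_{B\in\mathcal A_k(K)}\|A-B\|_\infty .
$$
A linear criterion needs at least $\binom d2$ inequalities. Indeed, this is the dimension of the space of symmetric $m\times m$ matrices, and a cone defined by fewer inequalities contains a line.

**Theorem 4.3.** *For $d\ge3$ and $N\ge\binom d2$,*
$$
c\,N^{-1/(d-2)}\le\inf_K\mathcal E(K)\le C\,N^{-1/(d-2)},
$$
*where the infimum is over all linear criteria with at most $N$ inequalities.*

In dimension seven, worst-case accuracy $\varepsilon$ thus requires of the order of $\varepsilon^{-5}$ inequalities for each $\Sigma_\alpha$. The count concerns inequalities on the entries of $\Sigma_\alpha$; formulations with auxiliary variables are not covered. The upper bound concerns best uniform approximation rather than the uniform error of the least-squares projection.

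### 4.3 Restrictions that vary with position

The preceding lower bounds depend on using one cone throughout. For $x\in\operatorname{int}\mathcal S$, define
$$
K(x)=\{H:\ (v_i-x)^\top H(v_j-x)\le0,\ 1\le i<j\le d\}.
$$
These inequalities express the well-known submodularity of $\ell$, which is part of the characterization in Ressel (2013). Put
$$
\eta=k^{-1/5},\qquad x(w)=(1-\eta)w+\eta\,(1/d,\dots,1/d).
$$
Let $\mathcal A_k^*$ consist of the polynomials satisfying (2.2) and $\Sigma_\alpha\in K(x(\alpha/k))$ for all $\alpha\in\Gamma_{k-2}$.

**Theorem 4.4.** *Let $d\ge3$. Each $K(x)$ is a linear criterion with $\binom d2$ inequalities, so $\mathcal A_k^*\subset\mathcal A$. For $k\ge2$,*
$$
\sup_{A\in\mathcal P}\ \inf_{B\in\mathcal A_k^*}\|A-B\|_\infty\le Ck^{-1/5}\log k .
$$
*Consequently, for every $A\in\mathcal P$ and every pilot estimator,*
$$
\|\Pi(\widehat A_n\mid\mathcal A_k^*)-A\|_2\le\|\widehat A_n-A\|_2+Ck^{-1/5}\log k .
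$$

With the madogram pilot and $k_n\to\infty$, this estimator is consistent for every extreme-value copula. It is still computed by quadratic programming, and in dimension seven it uses 21 inequalities for each $\Sigma_\alpha$ instead of 192. We do not claim that the rate in $k$ is optimal. As with the original method, the fit satisfies (C1)–(C2) but need not belong to $\mathcal P$.

## Appendix A. Proofs

By *edge slopes* we mean derivatives in the directions $v_i-v_j$. From (1.1), $0\le\ell(x+te_i)-\ell(x)\le t$. Hence every $A\in\mathcal P$ has edge slopes in $[-1,1]$ and satisfies
$$
|A(w)-A(w')|\le\tfrac12\sum_{i=1}^d|w_i-w_i'| . \tag{A.1}
$$
Any smooth function with edge slopes in $[-1,1]$ also satisfies (A.1), because $w-w'$ is a nonnegative combination of the vectors $v_i-v_j$ with total weight equal to the right-hand side.

For $a,b\in[0,1]$ and $i\ne j$, the function $1-\min(aw_i,bw_j)$ belongs to $\mathcal P$. It equals the max-linear function $\max(aw_i,bw_j)+(1-a)w_i+(1-b)w_j+\sum_{l\ne i,j}w_l$.

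Fix a probability density $\rho\in C_c^\infty(\operatorname{int}\mathcal S)$. For continuous $f$ and $0<\delta<1$, put
$$
f_\delta(w)=\int f((1-\delta)w+\delta y)\,\rho(y)\,dy .
$$

**Lemma A.1.** *The function $f_\delta$ is smooth near $\mathcal S$, and $f_\delta\to f$ uniformly as $\delta\to0$. If $f\in\mathcal C(K)$, then $\nabla^2f_\delta\in K$ on $\mathcal S$. If $A\in\mathcal P$, then $A_\delta$ is convex, has edge slopes in $[-1,1]$, and satisfies $\|A_\delta-A\|_\infty\le\delta$ and $\operatorname{tr}\nabla^2A_\delta\le C_0/\delta$, with $C_0$ depending only on $d$.*

*Proof.* We have $f_\delta(w)=\int f\phi_w$, where $\phi_w(z)=\delta^{-m}\rho(\{z-(1-\delta)w\}/\delta)$ is supported in $\operatorname{int}\mathcal S$. Thus $f_\delta$ is smooth and $\nabla^2f_\delta(w)=(1-\delta)^2\int f\,\nabla^2\phi_w$. For the trace bound, move one derivative onto the Lipschitz function $A$. The other statements follow from the definition, uniform continuity and (A.1). ∎

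**Lemma A.2.** *Let $f\in\mathcal C(K_{\rm dd})$ be continuous on $\mathcal S$. Let $i\le m$, let $\gamma\in[-1,1]^m$ have $\gamma_i=1$, and let $s,t\ge0$. Whenever the four points lie in $\mathcal S$,*
$$
f(w+se_i+t\gamma)-f(w+se_i)\ge f(w+t\gamma)-f(w).
$$

*Proof.* Every $H\in K_{\rm dd}$ satisfies $e_i^\top H\gamma\ge0$. Integrate this inequality for $H=\nabla^2f_\delta$ over the parallelogram, and let $\delta\to0$. ∎

The next lemma passes from smooth functions to the sieves. We apply it after smoothing and adding a small strictly convex function, a standard device; see Aguilera and Morin (2008).

**Lemma A.3.** *Let $A\in\mathcal P$. Let $f$ be smooth near $\mathcal S$ and convex on $\mathcal S$, with $\|f-A\|_\infty\le\varepsilon$ and edge slopes bounded by $1+\varepsilon$ in absolute value. For each $k\ge2$ there is a polynomial $B$ satisfying (2.2) such that $\|B-A\|_\infty\le5\varepsilon+\sqrt{d/k}$ and*
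$$
\|(1+3\varepsilon)k^2\Sigma_\alpha-\nabla^2f(\alpha/k)\|\le Ck^{-1}\sup_{\mathcal S}\|\nabla^3f\|,\qquad\alpha\in\Gamma_{k-2}. \tag{A.2}
$$
*In particular, if $\nabla^2f\in\operatorname{int}K$ on $\mathcal S$, then $B\in\mathcal A_k(K)$ for all large $k$.*

*Proof.* Let $L$ be affine with $L(v_j)=1-f(v_j)$ for all $j$. Then $|L|\le\varepsilon$, and its edge slopes are bounded by $2\varepsilon$. The function
$$
g=1+(f+L-1)/(1+3\varepsilon)
$$
is convex, equals one at the vertices, has edge slopes in $[-1,1]$, and satisfies $\|g-A\|_\infty\le5\varepsilon$. By convexity and (A.1), the coefficients $\beta_\alpha=g(\alpha/k)$ satisfy (2.2).

If $Y$ is multinomial with $k$ trials and probabilities $w_1,\dots,w_d$, then
$$
|B(w)-g(w)|\le\tfrac12\sum_i\mathbb E|Y_i/k-w_i|\le\sqrt{d/k}.
$$
Finally, $k^2\Delta_i\Delta_j\beta_\alpha$ is an average of $\partial_i\partial_jg$ over points of $\mathcal S$ within distance $2/k$ of $\alpha/k$. This gives (A.2), and the last claim follows by compactness. ∎

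**Proof of Proposition 2.2.** By (2.1), $\mathcal A_k(K)\subset\mathcal C(K)$. Since $\mathcal C(K)$ is closed, it contains $\mathcal A_\infty(K)$.

Conversely, let $A\in\mathcal P\cap\mathcal C(K)$ and $H_0\in\operatorname{int}K$. The Hessian of $A_\delta(w)+\delta\, w^\top H_0w$ lies in $\operatorname{int}K$. Apply Lemma A.3, and let first $k\to\infty$ and then $\delta\to0$. ∎

**Proof of Proposition 2.3.** The sets $\mathcal A_k(K)$ are nonempty, compact and convex. They are also nested. Raising the degree replaces the Bernstein coefficients of $B$ and of $\nabla^2B$ by convex combinations, and the conditions at the vertices depend only on $B$.

Let $\mathcal F_n\subset\mathcal F$ be closed convex sets with $\operatorname{dist}(f,\mathcal F_n)\to0$ for every $f\in\mathcal F$. For $f=\Pi(z\mid\mathcal F)$ and $f_n=\Pi(z\mid\mathcal F_n)$,
$$
\|f_n-f\|_2^2\le\|z-f_n\|_2^2-\|z-f\|_2^2\to0 .
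$$
Projections are nonexpansive, so $\Pi(z_n\mid\mathcal F_n)\to\Pi(z\mid\mathcal F)$ whenever $z_n\to z$. Taking $\mathcal F_n=\mathcal A_{k_n}(K)$ proves (a).

For (b), take $\mathcal F_n=\sqrt n(\mathcal A_{k_n}(K)-A)$ and $\mathcal F=T_{\mathcal A_\infty(K)}(A)$. Choose $B_n\in\mathcal A_{k_n}(K)$ with $\sqrt n\|B_n-A\|_2\to0$. For $B\in\mathcal A_k(K)$ and $\lambda\ge0$, the function
$$
\sqrt n\{(1-\lambda/\sqrt n)B_n+(\lambda/\sqrt n)B-A\}
$$
belongs to $\mathcal F_n$ for large $n$ and tends to $\lambda(B-A)$. Such limits are dense in $\mathcal F$. The preceding paragraph and the extended continuous mapping theorem give (b). ∎

**Proof of Theorem 3.1.** For $h>0$, the Hessian of $h\log\sum_{i\in I}e^{w_i/h}$ has the form $h^{-1}(\operatorname{diag}\pi-\pi\pi^\top)$ for a probability vector $\pi$, so it lies in $K_{\rm dd}$. Letting $h\to0$ shows that the functions (3.1) belong to $\mathcal C(K_{\rm dd})$. They are attainable by Proposition 2.2.

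Conversely, let $A\in\mathcal P\cap\mathcal C(K_{\rm dd})$ have generator $W$, and put $W_*=\max_{i\le m}W_i$. All one-sided derivatives below exist by convexity and can be taken under the expectation by dominated convergence.

*Step 1: almost surely, for each $i\le m$, $W_i>0$ implies $W_d\le W_i$.*

Take $\gamma=e_i-\sum_{j\le m,\,j\ne i}e_j$. For $0<a<1$ and small $t>0$, the point $ae_i-t\gamma$ lies in $\mathcal S$. Its coordinates are
$$
w_i=a-t,\qquad w_d=1-a-(d-3)t,\qquad w_j=t\quad(j\ne i,d).
$$
Lemma A.2, applied with $w=ae_i-t\gamma$, shows that
$$
g(a)=\lim_{t\downarrow0}\frac{A(ae_i-t\gamma)-A(ae_i)}t
$$
is nonincreasing on $(0,1)$.

Define $T=W_d/(W_i+W_d)$ on $\{W_i+W_d>0\}$. On this event, $aW_i>(1-a)W_d$ if and only if $T<a$. So, if $a$ is not an atom of $T$,
$$
g(a)=-\mathbb E[W_i;\,T<a]-(d-3)\,\mathbb E[W_d;\,T>a]+\mathbb E[W_*;\,W_i=W_d=0].
$$
For non-atoms $a<b$ in $(0,1)$, it follows that
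$$
0\ge g(b)-g(a)=\mathbb E\big[(W_i+W_d)\{(d-2)T-1\};\ a<T<b\big].
$$
Hence $\mathbb P\{1/(d-2)<T<1\}=0$. Since $d\ge4$, we have $T\le1/2$ almost surely on $\{W_i>0\}$, as claimed.

*Step 2: almost surely, $W_i\in\{0,W_*\}$ for each $i\le m$.*

Put $\ell_0(x)=\mathbb E\max_{i\le m}x_iW_i$ and
$$
U=\{w\in\operatorname{int}\mathcal S:\ w_d<\min_{i\le m}w_i\}.
$$
By Step 1, $A(w)=\ell_0(w)+w_d\,\mathbb E[W_d;W_*=0]$ on $U$. So $A$ and $\ell_0$ differ there by an affine function.

Let $G(x)$ be the right derivative of $\ell_0$ at $x\in(0,\infty)^m$ in the direction $\mathbf 1=(1,\dots,1)$. By Lemma A.2 with $\gamma=\mathbf 1$, the function $G$ is nondecreasing along every coordinate segment in $U$. It is also homogeneous of degree zero, and every ray of $(0,\infty)^m$ meets the open set $U$. Thus $G$ is locally, and hence globally, nondecreasing in each coordinate.

Since $(\min_ix_i)\mathbf 1\le x\le(\max_ix_i)\mathbf 1$, we obtain $G\equiv G(\mathbf 1)=\mathbb EW_*$. Therefore $\ell_0(x+\mathbf 1)=\ell_0(x)+\mathbb EW_*$. By continuity this holds at $x=e_i$, where it reads
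$$
\mathbb E\max(2W_i,W_*)=\mathbb E(W_i+W_*).
$$
But $\max(2W_i,W_*)\le W_i+W_*$, with equality only if $W_i\in\{0,W_*\}$. This proves the claim.

*Step 3: almost surely, $W_*W_d=0$.*

Fix distinct $i,j\le m$. For $a,b>0$ with $a+b<1$, let $g(a,b)$ be the right derivative of $A$ at $ae_i+be_j$ in the direction $e_j-e_i$. This direction leaves $w_d$ unchanged. By Lemma A.2, $g(a,b)$ is nondecreasing in $b$.

Suppose first that $b>1/2$. On $\{W_j>0\}$, Steps 1 and 2 give $W_j\ge\max(W_i,W_d)$, so $bW_j$ is the unique largest term in (1.1). Hence
$$
g(a,b)=1-\mathbb E\big[W_i;\ W_j=0,\ aW_i>(1-a-b)W_d\big].
$$
This expression is nonincreasing in $b$, so it is constant on $(1/2,1-a)$. For $a<1/4$, comparing $b=3/4$ with $b\uparrow1-a$ gives
$$
\mathbb E\big[W_i;\ W_j=0,\ aW_i\le(1/4-a)W_d\big]=0 .
$$
Letting $a\downarrow0$, we find
$$
\mathbb P(W_i>0,\ W_j=0,\ W_d>0)=0 . \tag{A.3}
$$

Suppose next that $b<a$. On $\{W_i>0\}$, Step 2 gives $aW_i>bW_j$. On $\{W_i=0<W_j\}$, we have $W_d=0$ by (A.3) with $i$ and $j$ exchanged. With $R=W_d/W_i$ on $\{W_i>0\}$, it follows that
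$$
g(a,b)=\mathbb E[W_j;\,W_i=0]-\mathbb E\big[W_i;\ R<a/(1-a-b)\big].
$$
Again this must be constant in $b$. So $R$ has no mass in the open interval traced by $a/(1-a-b)$ for $0<b<\min(a,1-a)$. Every $r>0$ lies in such an interval: take $a=2r/(2+3r)$ and $b=a/2$. Countably many of the intervals cover $(0,\infty)$, and therefore $\mathbb P(W_i>0,W_d>0)=0$.

Steps 2 and 3 give (3.1), with $\lambda_I=\mathbb E\big[W_*;\ \{i\le m:W_i>0\}=I\big]$. ∎

**Proof of Proposition 3.2.** (a) Under (3.2), the Bernstein polynomials of $A$ lie in $\mathcal C(K_{\rm dd})$. They converge uniformly to $A$, so $A$ has the form (3.1). For $k=2$ and $\alpha=0$, we then have
$$
\Delta_i^2\beta_0=0,\qquad \Delta_i\Delta_j\beta_0=-\tfrac12\sum_{I\supseteq\{i,j\}}\lambda_I\quad(i\ne j).
$$
Diagonal dominance forces $\lambda_I=0$ for $|I|\ge2$, that is, $A\equiv1$. Clearly $A\equiv1$ satisfies (3.2).

(b) At independence, Theorem 2.4(b) of Marcon et al. (2017) gives $Z(w)=-4\int_0^1\widehat{\mathbb D}(x^{w_1},\dots,x^{w_d})\,dx$. In terms of a Brownian sheet $\mathbb W$ on $[0,1]^d$,
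$$
\mathbb D(u)=\mathbb W(u)-u_1\cdots u_d\,\mathbb W(1,\dots,1),\qquad
\widehat{\mathbb D}(u)=\mathbb D(u)-\sum_{i=1}^d\mathbb D(1,\dots,u_i,\dots,1)\prod_{j\ne i}u_j .
$$
Thus $Z$ is a continuous linear image of $\mathbb W$.

The support of $\mathbb W$ in the uniform norm consists of all continuous functions that vanish when some coordinate is zero. It contains
$$
F(u)=u_1\cdots u_d\min(-\log u_1,-\log u_d).
$$
This function vanishes when all but one of its arguments equal one, so the map $\mathbb W\mapsto\widehat{\mathbb D}$ fixes it. Since $\int_0^1x\log x\,dx=-1/4$, the function $h(w)=-\min(w_1,w_d)$ belongs to the support of $Z$.

We have $h\in T_{\mathcal A}(1)$ because $1+h\in\mathcal P$. On the other hand, $h\notin\mathcal C(K_{\rm dd})$. Otherwise Lemma A.2, with $i=2$, $w=e_1/2$, $\gamma=e_2-e_1$ and $s=t=1/2$, would give $0\ge1/2$.

The projection onto $T_{\mathcal A}(1)$ is continuous and fixes $h$. Hence $\Pi(Z\mid T_{\mathcal A}(1))$ lies outside the closed set $\mathcal C(K_{\rm dd})$ with positive probability. But $\sqrt n(\widetilde A_{n,k_n}-1)$ always lies in that set, so any limit in distribution does so almost surely. ∎

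**Proof of Proposition 3.3.** (a) Lemma A.2, with $w=e_j/2$, $\gamma=e_i-e_j$ and $s=t=1/2$, gives
$$
1-B((e_i+e_j)/2)\ge B(e_i/2)-B(e_j/2).
$$
This is the first assertion. The second follows because each of the three coefficients changes by at most $2\|A-B\|_\infty$ when $B$ is replaced by $A$.

(b) Take $t=1/(2d-6)$, $s=1/2-t$, $w=(0,t,\dots,t)$ and $\gamma=(1,-1,\dots,-1)$. Lemma A.2 gives
$$
B(e_1/2)-B(w+se_1)\ge B(te_1)-B(w).
$$
The pair $(w_1,w_d)$ equals $(0,s)$ at $w$ and $(s,0)$ at $w+se_1$, and the other coordinates agree. So $A(w)=A(w+se_1)$, and $A(te_1)-A(e_1/2)\le4\|A-B\|_\infty$. ∎

**Proof of Theorem 4.1.** Suppose that $A\in\mathcal C(K)$. A permutation of the $d$ variables is an affine bijection of $\mathcal S$ and transforms $K$ into another linear criterion. We may therefore assume $(i,l,j)=(1,2,d)$.

Let $K_2$ be the cone of upper left $2\times2$ blocks of matrices in $K$. It is polyhedral and consists of positive semidefinite matrices. Let $f$ be the restriction of $A$ to the triangle with vertices $v_1,v_2,v_d$. Restricting $A_\delta$ to this triangle and letting $\delta\to0$ shows that $\int f\,\nabla^2\phi\in K_2$ for every nonnegative test function $\phi$ on the open triangle.

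Put $T=W_d/(W_1+W_d)$ and $Y=\max(W_1,W_d)$. Then
$$
f(w_1,w_2)=w_d+\mathbb E\big[(W_1+W_d)(w_1+Tw_2-T)_+\big]+r(w),
$$
where $r(w)=\mathbb E\{w_2W_2-\max(w_1W_1,w_dW_d)\}_+$.

Take $\phi_h(w)=\psi(w_1)\kappa(w_2/h)/h$, with nonnegative $\psi,\kappa\in C_c^\infty(0,1)$ and $\int\kappa=1$. There is $a>0$ such that $w_1,w_d\ge a$ on the support of $\phi_h$ for all small $h$. On that support,
$$
0\le r(w)\le\mathbb E[hW_2;\ hW_2>aY]\le\frac{h^2}a\,\mathbb E\Big[\frac{W_2^2}Y;\ hW_2>aY\Big]=o(h^2).
$$
Since $\int\|\nabla^2\phi_h\|=O(h^{-2})$, we get $\int r\,\nabla^2\phi_h\to0$.

With $u_t=(1,t)^\top$,
$$
\int(w_1+tw_2-t)_+\nabla^2\phi_h(w)\,dw=u_tu_t^\top\int\phi_h(t-ty,y)\,dy\ \longrightarrow\ \psi(t)\,u_tu_t^\top,
$$
boundedly in $t\in[0,1]$. Hence $\mathbb E[(W_1+W_d)\psi(T)\,u_Tu_T^\top]\in K_2$.

Let the support of $\psi$ shrink to a point $t\in(0,1)$ in the support of $T$, with $\psi(t)>0$, and normalize. This gives $u_tu_t^\top\in K_2$ for infinitely many $t$. Each of these matrices spans a different extreme ray of the positive semidefinite cone, and hence of $K_2$. A polyhedral cone has only finitely many extreme rays, which is a contradiction. ∎

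**Proof of Proposition 4.2.** The case $p=1$ is trivial. For $p>1$, a generator consists of independent Fréchet variables of shape $p$, scaled to have mean one. If $p>2$, then $\mathbb EW_l^2<\infty$ and $\mathbb EW_i^{-1}<\infty$, so Theorem 4.1 applies.

Let $1<p\le2$. Put $S=\sum_{i\le d}w_i^p$, and for $z\in\mathbb R^m$ put $z_d=-\sum_{i\le m}z_i$. In the interior of $\mathcal S$, the quadratic form of $\nabla^2A(w)$ is a positive multiple of
$$
Q_w(z)=\sum_{i=1}^dw_i^{p-2}z_i^2-S^{-1}\Big(\sum_{i=1}^dw_i^{p-1}z_i\Big)^2 .
$$
Define $Q_w^L$ by replacing $w_i^{p-2}$ with $\min(w_i^{p-2},L)$. It extends continuously to $w\in\mathcal S$.

For $z\ne0$, the value $Q_w^L(z)$ increases to a positive limit as $L\to\infty$. The limit is infinite if $p<2$ and $w_i=0\ne z_i$ for some $i$. Otherwise it is positive by the Cauchy–Schwarz inequality, since $(z_1,\dots,z_d)$ sums to zero and cannot be proportional to $(w_1,\dots,w_d)$.

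By compactness of $\mathcal S\times\{|z|=1\}$, there is $L$ for which all the $Q_w^L$ are positive definite. They form a compact set, which lies in the interior of a polytope of positive definite forms. The cone generated by the vertices of this polytope and the forms $z_1^2,\dots,z_d^2$ is a linear criterion containing every $Q_w$. Proposition 2.2 shows that $A$ is attainable.

For $d=3$, it suffices to prove $(v_i-v_j)^\top H(v_i-v_l)\ge0$ for $H=\nabla^2A(w)$ and all distinct $i,j,l$. These inequalities say that $0\le H_{12}\le\min(H_{11},H_{22})$. With $a=w_j/w_i$ and $b=w_l/w_i$, they become
$$
(1-a^{p-1})(1-b^{p-1})\le1+a^p+b^p .
$$
The left side is at most one unless $a,b>1$. In that case it is at most $\max(a,b)^{2p-2}\le\max(a,b)^p$. ∎

**Proof of Theorem 4.3.** *Lower bound.* Take the $M_r$ symmetric with $\|M_r\|=1$, and let $\varepsilon>\mathcal E(K)$. It suffices to prove $N\varepsilon^{d-2}\ge c$ when $\varepsilon$ is smaller than a constant depending on $d$. For $i<j\le m$, put
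$$
u_{ij}(t)=e_i-te_j,\qquad q_{ij}(M,t)=u_{ij}(t)^\top Mu_{ij}(t)=M_{ii}-2tM_{ij}+t^2M_{jj}.
$$

*Step 1.* We show that, for each $M=M_r$ and $t\in[1/4,4]$,
$$
q_{ij}(M,t)\ge-C\varepsilon\{|Mu_{ij}(t)|+\varepsilon\}. \tag{A.4}
$$
Write $u=u_{ij}(t)$ and $\hat u=u/|u|$. The function $A(w)=1-\frac14\min(w_i,tw_j)$ belongs to $\mathcal P$ and equals $\frac14(u^\top w)_+$ plus an affine function. Choose $B$ in one of the sieves with $\|A-B\|_\infty\le\varepsilon$.

The hyperplane $u^\top w=0$ contains a point at distance at least $c$ from the boundary of $\mathcal S$. Use orthonormal coordinates $(s,y)$ centred there, with $s$ along $\hat u$. Let $\phi(s,y)=\psi(s/h)\kappa(y)$, where $\psi,\kappa$ are fixed nonnegative test functions with $\psi(0)=1$ and $\int\kappa=1$. Choose their supports so small that $\phi$ is supported in $\operatorname{int}\mathcal S$ for all $h\le1$. Since $B\in\mathcal C(K)$,
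$$
0\le\int B\,\langle M,\nabla^2\phi\rangle
\le\frac{|u|}4\,\hat u^\top M\hat u+C_1\varepsilon\Big(\frac{|\hat u^\top M\hat u|}h+|M\hat u|+h\Big).
$$
The first term on the right is the integral with $A$ in place of $B$. The other three bound the contributions of the $ss$, $sy$ and $yy$ derivatives of $\phi$ to the error.

Take $h=8C_1\varepsilon$. If $\hat u^\top M\hat u<0$, then $|\hat u^\top M\hat u|\le8C_1\varepsilon(|M\hat u|+h)$, because $|u|\ge1$. This proves (A.4).

*Step 2.* Fix $z\in\{1\}\times[1,2]^{m-1}$. Since $z^\top Hz\ge0$ on $K$, Farkas' lemma gives
$$
zz^\top=\sum_r\lambda_rM_r,\qquad\lambda_r\ge0 .
$$
We claim that $1\le\sum_r\lambda_r\le C$. The first inequality follows by taking norms.

For the second, put $\Lambda(M)=\sum_{i<j}\sum_{t\in\{1/2,1,2\}}q_{ij}(M,t)$. The same sum with absolute values is a norm on symmetric matrices, so it is at least $c$ at $M_r$. By (A.4), each term is at least $-C\varepsilon$ at $M_r$. Thus $\Lambda(M_r)\ge c/2$ for small $\varepsilon$. As $\Lambda$ is linear and $\Lambda(zz^\top)\le C$, the claim follows.

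*Step 3.* Put $t_{ij}=z_i/z_j\in[1/2,2]$. Let $a_{ij}(M)$ and $a'_{ij}(M)$ be the value and the derivative of $q_{ij}(M,\cdot)$ at $t_{ij}$, and set
$$
\nu(M)=\sum_{i<j}\{|a_{ij}(M)|+|a'_{ij}(M)|\},\qquad\bar\nu=\sum_r\lambda_r\nu(M_r).
$$
In terms of $\widetilde M_{ij}=M_{ij}/(z_iz_j)$,
$$
a_{ij}=z_i^2(\widetilde M_{ii}-2\widetilde M_{ij}+\widetilde M_{jj}),\qquad a'_{ij}=2z_iz_j(\widetilde M_{jj}-\widetilde M_{ij}).
$$
So any two entries of $\widetilde M$ differ by at most $C\nu(M)$, and
$$
\|M-M_{11}zz^\top\|\le C\nu(M). \tag{A.5}
$$
In particular, $|M_ru_{ij}(t)|\le C\{\nu(M_r)+|t-t_{ij}|\}$. Applying (A.4) at $t_{ij}\pm\tau$, for $0\le\tau\le1/4$, yields
$$
a_{ij}(M_r)-\tau|a'_{ij}(M_r)|+\tau^2\ge-C\varepsilon\{\nu(M_r)+\tau+\varepsilon\}. \tag{A.6}
$$

We have $\sum_r\lambda_ra_{ij}(M_r)=a_{ij}(zz^\top)=0$. So $\sum_r\lambda_r|a_{ij}(M_r)|$ is twice the weighted sum of the negative parts, and (A.6) with $\tau=0$ bounds it by $C\varepsilon(\bar\nu+\varepsilon)$. For $\varepsilon\le\tau\le1/4$, summing (A.6) with weights $\lambda_r$ gives
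$$
\sum_r\lambda_r|a'_{ij}(M_r)|\le C(\tau+\varepsilon\bar\nu/\tau).
$$
Together, these bounds show that $\bar\nu\le C_2(\tau+\varepsilon\bar\nu/\tau)$ for some $C_2\ge1$. The choice $\tau=2C_2\varepsilon$ gives $\bar\nu\le4C_2^2\varepsilon$.

*Step 4.* Since $\sum_r\lambda_r\ge1$, some $r$ has $\nu(M_r)\le C\varepsilon$. By (A.5) and $\|M_r\|=1$, we have $|(M_r)_{11}|\ge c$. The first row of $M_r$, divided by $(M_r)_{11}$, is then within $C\varepsilon$ of $z$.

The point $z$ was arbitrary. Hence $N$ balls of radius $C\varepsilon$ cover a unit cube of dimension $d-2$, and $N\varepsilon^{d-2}\ge c$.

*Upper bound.* For bounded $N$, use $\mathcal E(K)\le1$ with any cone $K(x)$ from Theorem 4.4. For large $N$, choose $\delta\le CN^{-1/(d-2)}$ with $m\delta^2\le1/2$, and a $\delta$-net $z_1,\dots,z_N$ of the unit sphere of $\mathbb R^m$. Following the idea of Oberman (2013, Proposition 1), put
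$$
K=\{H:\ z_r^\top Hz_r\ge\delta^2\operatorname{tr}H,\ r=1,\dots,N\}.
$$
The identity matrix is an interior point.

Suppose that $H$ has smallest eigenvalue $\mu<0$, and choose $z_r$ within $\delta$ of a corresponding unit eigenvector. Since $H-\mu I$ is positive semidefinite and annihilates that eigenvector,
$$
z_r^\top Hz_r\le\mu+\delta^2(\operatorname{tr}H-m\mu)<\delta^2\operatorname{tr}H .
$$
So $H\notin K$, and $K$ is a linear criterion.

For $A\in\mathcal P$, take $f(w)=A_\delta(w)+2C_0\delta|w|^2$. By Lemma A.1, its Hessian $H$ satisfies
$$
z_r^\top Hz_r\ge4C_0\delta>3C_0\delta\ge\delta^2\operatorname{tr}H .
$$
Thus $\nabla^2f\in\operatorname{int}K$, and Lemma A.3 gives $\mathcal E(K)\le C\delta$. ∎

**Proof of Theorem 4.4.** For $H\in K(x)$, put $h_{ij}=x_ix_j(v_i-x)^\top H(v_j-x)$ for $i,j\le d$. The rows of $(h_{ij})$ sum to zero, because $\sum_jx_j(v_j-x)=0$. Any $z\in\mathbb R^m$ can be written as $\sum_ia_ix_i(v_i-x)$, and then
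$$
z^\top Hz=-\sum_{i<j}h_{ij}(a_i-a_j)^2\ge0 .
$$
Moreover, $F(w)=\sum_{i\le d}w_i\log w_i$ satisfies
$$
(v_i-x)^\top\nabla^2F(x)(v_j-x)=-1\qquad(i\ne j). \tag{A.7}
$$
So $K(x)$ has nonempty interior and is a linear criterion. By (2.1) and (2.2), $\mathcal A_k^*\subset\mathcal A$.

Let $A\in\mathcal P$ have generator $W$. Let $\zeta_1,\dots,\zeta_d$ be independent of each other and of $W$, with a fixed smooth symmetric density $\kappa$ supported in $[-1/2,1/2]$. Denote by $\ell^*$ and $A^*$ the functions with generator $((1+\eta\zeta_i)W_i)_{i\le d}$. Then $\|A^*-A\|_\infty\le\eta$.

On $(0,\infty)^d$, the function $\ell^*$ is smooth and
$$
\partial_i\ell^*(x)=\int\partial_i\ell(y)\,\frac{y_i}{x_i}\prod_{j=1}^d\frac1{\eta x_j}\,\kappa\Big(\frac{y_j/x_j-1}\eta\Big)\,dy .
$$
Here $0\le\partial_i\ell\le1$ almost everywhere. The second derivative of the kernel with respect to $x_j$ and $x_l$ has $L^1$ norm at most $C/(\eta^2x_jx_l)$. Therefore $\|\nabla^3A^*\|\le C\eta^{-4}$ at all points whose $d$ coordinates are at least $\eta/d$.

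The maximum in (1.1) has nonpositive mixed second differences, so $\partial_i\partial_j\ell^*\le0$ for $i\ne j$. Homogeneity gives $\nabla^2\ell^*(x)\,x=0$. Consequently,
$$
(v_i-x)^\top\nabla^2A^*(x)(v_j-x)=\partial_i\partial_j\ell^*(x_1,\dots,x_d)\le0 . \tag{A.8}
$$

For a constant $a$ to be chosen, put $f(w)=A^*(x(w))+a\eta F(x(w))$. This function is convex, and $\|\nabla^3f\|\le C(\eta^{-4}+a\eta^{-1})$ on $\mathcal S$. The edge slopes of $F$ at $x(w)$ are bounded by $\log(d/\eta)$. So Lemma A.3 applies with $\varepsilon=C(1+a)\eta\log k$.

Write $x=x(\alpha/k)$. By (A.2), (A.7), (A.8) and $k^{-1}=\eta^5$,
$$
(1+3\varepsilon)k^2\,(v_i-x)^\top\Sigma_\alpha(v_j-x)\le-(1-\eta)^2a\eta+C(\eta+a\eta^4),
$$
with $C$ independent of $a$. For $a$ large enough, depending only on $d$, the right side is negative for all $k\ge k_0(d)$. The polynomial from Lemma A.3 then lies in $\mathcal A_k^*$ and is within $Ck^{-1/5}\log k$ of $A$. For $k<k_0(d)$, take $B\equiv1$ and enlarge $C$.

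The last assertion follows from the triangle inequality, since the projection is nonexpansive. ∎

## References

Aguilera, N. E. and P. Morin (2008). Approximating optimization problems over convex functions. *Numerische Mathematik* 111, 1–34.

Carnicer, J. M., M. S. Floater, and J. M. Peña (1997). Linear convexity conditions for rectangular and triangular Bernstein–Bézier surfaces. *Computer Aided Geometric Design* 15, 27–38.

Chang, G. and P. J. Davis (1984). The convexity of Bernstein polynomials over triangles. *Journal of Approximation Theory* 40, 11–28.

Choné, P. and H. V. J. Le Meur (2001). Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numerical Functional Analysis and Optimization* 22, 529–547.

Fils-Villetard, A., A. Guillou, and J. Segers (2008). Projection estimators of Pickands dependence functions. *Canadian Journal of Statistics* 36, 369–382.

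Gudendorf, G. and J. Segers (2012). Nonparametric estimation of multivariate extreme-value copulas. *Journal of Statistical Planning and Inference* 142, 3073–3085.

Guillotte, S. and F. Perron (2016). Polynomial Pickands functions. *Bernoulli* 22, 213–241.

Hanson, T. E., M. de Carvalho, and Y. Chen (2017). Bernstein polynomial angular densities of multivariate extreme value distributions. *Statistics and Probability Letters* 128, 60–66.

Lai, M.-J. (1993). Some sufficient conditions for convexity of multivariate Bernstein–Bézier polynomials and box spline surfaces. *Studia Scientiarum Mathematicarum Hungarica* 28, 363–374.

Marcon, G., S. A. Padoan, P. Naveau, P. Muliere, and J. Segers (2017). Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. *Journal of Statistical Planning and Inference* 183, 1–17. arXiv:1405.5228.

Mirebeau, J.-M. (2016). Adaptive, anisotropic and hierarchical cones of discrete convex functions. *Numerische Mathematik* 132, 807–853.

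Oberman, A. M. (2013). A numerical method for variational problems with convexity constraints. *SIAM Journal on Scientific Computing* 35, A378–A396. arXiv:1107.5290.

Ressel, P. (2013). Homogeneous distributions—and a spectral representation of classical mean values and stable tail dependence functions. *Journal of Multivariate Analysis* 117, 246–256.

Schlather, M. and J. A. Tawn (2002). Inequalities for the extremal coefficients of multivariate extreme value distributions. *Extremes* 5, 87–102.

Segers, J. (2012). Max-stable models for multivariate extremes. *REVSTAT* 10, 61–82.

Strokorb, K. and M. Schlather (2015). An exceptional max-stable process fully parameterized by its extremal coefficients. *Bernoulli* 21, 276–302.
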